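# Minimax Optimality of Resubstitution for Worst-Case Linear Discrimination Procedures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that a linear discrimination procedure in $\mathbf R^d$ is trained on $n$ observations and that $k$ more are available for testing. For the least favorable procedure, the minimax mean absolute error in estimating its probability of error is shown to have order $\min\{1,\sqrt{d/n},1/\sqrt k\}$. In this worst-case sense, no estimate beats the better of resubstitution and holdout by more than a constant factor, even if it is designed for the procedure and the distribution is known to be normal with unknown covariance. For $k=0$, fixed $d$ and unrestricted distributions, the factor tends to one as $n\to\infty$.**

## I. Introduction

An observation $X$ in $\mathbf R^d$ is to be assigned one of two states. A *linear discrimination procedure* computes a vector $w$ and a threshold $w_0$ from training data. It then announces state 1 if $w\cdot X\ge w_0$, and state 2 otherwise. Let $F$ be the distribution of the observations in state 1, and let $X_1,\dots,X_n$ be the training sample from $F$. The probability of error in that state is the random variable

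$$L=F\{x: w\cdot x<w_0\}. \tag{1}$$

Its *resubstitution estimate* $\hat L$ is the fraction of the training sample in the same half-space. The sample for state 2 is independent and has a distribution not involving $F$, so we regard it as a source of randomization.

Devroye and Wagner [1] bounded $|\hat L-L|$ for all procedures and all $F$ by means of the Vapnik–Chervonenkis inequality [2]. A later form of that inequality [3] states that, if $\hat F$ is the empirical measure and $\mathcal C$ is a class of sets with Vapnik–Chervonenkis (VC) dimension $V$, then

$$E\sup_{A\in\mathcal C}|\hat F(A)-F(A)|\le C\sqrt{V/n}. \tag{2}$$

Half-spaces have $V=d+1$. Here and below, $c$ and $C$ are positive absolute constants whose values may change.

The bound (2) makes no use of the procedure, although the statistician knows it and can rerun it on any data. The deleted estimate exploits this knowledge, and for local rules it succeeds where resubstitution fails [4]. The question considered here is whether every linear procedure has *some* estimate that does essentially better than (2).

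By an *estimate* $\tilde L$ we mean any measurable, possibly randomized, function of the training sample and of $k\ge0$ further independent observations from $F$. The procedure does not see these test observations. The quantity of interest is

$$R(d,n,k)=\sup_{\text{procedures}}\ \inf_{\tilde L}\ \sup_F\ E|\tilde L-L|. \tag{3}$$

The estimate in (3) is chosen after the procedure and has to evaluate only one half-space. Lower bounds for learning $F$ therefore do not apply to it.

Limitations of particular cross-validation estimates are given in [5] and [6]. Arbitrary estimates were studied by Gastpar, Nachum, Shafer and Weinberger [7], [8]; see also [9]. For a general class of large VC dimension $V$, they exhibit rules whose error cannot be estimated to within a constant when $n\le\sqrt V/10$. The closest result known to us for larger samples is due to Feldman, Kale, Majid and Talwar [10]. On a domain of $d$ points they obtain a mean squared error of order at least $\sqrt d/n$. For linear procedures this is a root mean square error of order $d^{1/4}/\sqrt n$, which leaves a factor $d^{1/4}$ below (2). The following result closes the gap.

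**Theorem 1:** *Let $0<\delta<1$ and $d\ge C/\delta^2$. There are a linear procedure, defined for all $n\ge d$, and a probability measure $\Pi$ on the nonsingular normal distributions in $\mathbf R^d$ with mean zero, such that*

$$\int P_F\Big[\,|\tilde L-L|\le c\,\delta^3\sqrt{d/n}\,\Big]\,d\Pi(F)\le\delta \tag{4}$$

*for every $n\ge d$, every $0\le k\le n/d$ and every estimate $\tilde L$.*

**Corollary:** *For all $d,n\ge1$ and $k\ge0$, with $1/\sqrt0=\infty$,*

$$c\min\Big\{1,\sqrt{\tfrac dn},\tfrac1{\sqrt k}\Big\}\le R(d,n,k)\le C\min\Big\{1,\sqrt{\tfrac dn},\tfrac1{\sqrt k}\Big\}. \tag{5}$$

*The same holds if $F$ in (3) is restricted to normal distributions with mean zero.*

The upper bound in (5) is attained by resubstitution or by the test sample alone. For the least favorable procedure, then, cross-validation, the bootstrap and normal theory cannot improve the order of the error. Nor can a confidence interval of data-dependent length. In the setting of (4), an interval that covers $L$ with probability at least $1-\delta$ for every $F$ must be longer than $c\delta^3\sqrt{d/n}$ with $\Pi$-average probability at least $1-2\delta$.

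Because $\Pi$ does not depend on $n$, the difficulty is not confined to special sample sizes. Given any sequence of estimates $\tilde L_n$ with $k\le n/d$, Fatou's lemma yields a single normal $F$ for which

$$\liminf_{N\to\infty}\frac1N\sum_{n=d}^N P_F\Big[\,|\tilde L_n-L_n|\le c\,\delta^3\sqrt{d/n}\,\Big]\le\delta. \tag{6}$$

Section III shows that, for unrestricted $F$, $k=0$ and fixed $d$, even the constant achieved by resubstitution is asymptotically optimal. All our procedures are built for the purpose, and the one in Theorem 1 is not claimed to be efficiently computable. A particular rule may well have better estimates.

## II. Proofs

The lower bound in [10] uses a code whose most likely word has posterior probability bounded away from zero and one, on an event of probability $\Omega(d^{-1/2})$. We use the same kind of ambiguity. The additional observation is that one covariance matrix can carry order $d$ independent codewords, each of length of order $d$, and that a half-space can test any one of them. If their signal strengths are finely spaced, there is a fair chance at every sample size that one of them is just becoming decodable.

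Probabilities in this section refer to the experiment in which $F$ is drawn from the prior and the observations are drawn from $F$. The numerical constants are chosen for convenience.

**Lemma 1:** *For $p$ larger than an absolute constant, there is a prior on the nonsingular mean-zero normal distributions in $\mathbf R^{2p}$ with the following property. For every $n\ge16p$, there is a vector $w$, computed from $n$ observations, such that $s=\int(w\cdot x)^2dF(x)$ always lies in $[1,11]$. Moreover, for every $k\le n/p$ there is a $\sigma$-field $\mathcal G$, with respect to which all $n+k$ observations are measurable, such that with probability at least $1/5$,*

$$\sup_y P[\,y\le s\le y+\lambda\mid\mathcal G\,]\le0.7,\qquad \lambda=10^{-7}\sqrt{p/n}. \tag{7}$$

*Proof:* Put $b=200$, $\beta=1/199$ and $\eta=10^{-11}$. For a unit vector $a$, the cap $\{x:a\cdot x>1/2\}$ covers at most a fraction $e^{-p/8}$ of the unit sphere of $\mathbf R^p$. Greedy selection therefore gives a set $\mathcal A$ of $\lceil e^{\eta p}\rceil$ unit vectors with pairwise inner products at most $1/2$. Let $K=\ln|\mathcal A|$. For large $p$ we have $40\le\eta p\le K\le2\eta p$.

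*The prior.* Choose *digits* $a_{j,i}$, for $1\le j\le p$ and $i\ge0$, independently and uniformly from $\mathcal A$. Let $F$ be the distribution of $X=(U,Y_1,\dots,Y_p)$, where

$$Y_j=\sigma_j\,z_j\cdot U+\xi_j,\qquad z_j=\sum_{i\ge0}b^{-i}a_{j,i},\qquad\sigma_j^2=j/p. \tag{8}$$

Here $U\in\mathbf R^p$ and $\xi_1,\dots,\xi_p$ are independent and standard normal.

Given $n\ge16p$, let $l\ge0$ be the integer with $500K\le nb^{-2l}<500b^2K$. Put

$$h=nb^{-2l}/p\le4\cdot10^{-4},\qquad\rho_j=\sigma_jb^{-l}\le1,\qquad t_j=n\rho_j^2=jh.$$

Write $z_j=g_j+b^{-l}v_j$, where $g_j=\sum_{i<l}b^{-i}a_{j,i}$ is the *head* and $v_j$ is the *tail*. The tail lies within distance $\beta$ of its leading digit $a_{j,l}$. We use only the indices in $\mathcal J=\{j:t_j\ge K/50\}$.

*Reduction to a Gaussian channel.* Let $U_1,\dots,U_n$ be the training values of $U$, and let $B$ be the nonnegative square root of $n^{-1}\sum_iU_iU_i^{\mathsf T}$. The singular values of an $n\times p$ standard normal matrix lie within $\sqrt p+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ [11]. Hence the eigenvalues of $B$ lie in $[1/2,2]$ with probability at least $1-2e^{-p/2}$. Condition for now on values $U_1,\dots,U_n$ for which this holds.

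The $p$ regressions in (8) are then independent. The least squares estimate $\hat z_j$ is sufficient for $z_j$, and its error is normal with covariance $(n\sigma_j^2)^{-1}B^{-2}$. If the head is known, observing $b^l(\hat z_j-g_j)$ amounts to observing the output of the channel

$$v\longmapsto v+t^{-1/2}B^{-1}Z,\qquad Z\text{ standard normal in }\mathbf R^p, \tag{9}$$

with $v=v_j$ and $t=t_j$.

Decode the leading digit in (9) by the member of $\mathcal A$ whose inner product with the output is largest. The advantage of the correct digit over any other is normal, with mean at least $1/2-2\beta$ and variance at most $16/t$. Thus

$$P[\text{decoding error}]\le e^{K-t/250}. \tag{10}$$

The digits of the head can be decoded successively in the same way. Once the earlier digits are subtracted, digit $i<l$ is seen through (9) with $t=t_jb^{2(l-i)}$. For $j\in\mathcal J$ this is at least $800K(l-i)$. Summing (10) over $i$, we obtain a decoded head $\hat g_j$ with

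$$P[\hat g_j\ne g_j]\le e^{-K},\qquad j\in\mathcal J. \tag{11}$$

*The effect of a little more data.* Suppose that an event concerning a parameter has probability $q$. Suppose also that the distributions of a new datum under any two parameter values have Kullback–Leibler divergence at most $9h$. By Pinsker's inequality and convexity, its distributions given the event and given the complement are at total variation distance $\Delta\le3\sqrt h$. Bayes' formula shows that the updated probability $q'$ satisfies $E|q'-q|=2q(1-q)\Delta\le0.03$. Therefore

$$P[\,|q'-q|\le0.1\,]\ge2/3. \tag{12}$$

*Some digit is ambiguous.* Call an output of (9) *ambiguous* if some $a\in\mathcal A$ has posterior probability in $[0.4,0.6]$ of being the leading digit. Let $\alpha(t)$ be the probability of an ambiguous output. We claim that

$$\sum_{j\in\mathcal J}\alpha(t_j)\ge1/2. \tag{13}$$

To prove this, realize all the channels with a single tail $v$. Let $W$ be an independent standard Brownian motion in $\mathbf R^p$, and observe $M(t)=tBv+W(t)$. Then $B^{-1}M(t)/t$ is an output of (9). The likelihood of $v$ given the path up to time $t$ is proportional to

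$$\exp\big(M(t)\cdot Bv-t|Bv|^2/2\big).$$

The posterior probabilities $q_a(t)$ of the possible leading digits are thus those of (9), and they are continuous martingales.

The mutual information between $v$ and $M(t)$ is at most $tE|Bv|^2/2\le2.1t$. By Fano's inequality,

$$E\max_aq_a(K/50)\le(0.042K+\ln2)/K\le1/16.$$

Since $t_p\ge500K$, (10) gives $E[1-\max_aq_a(t_p)]\le e^{-K}\le1/16$. By Markov's inequality and continuity, with probability at least $3/4$ there is a first time $\tau\in[K/50,t_p]$ at which $\max_aq_a(\tau)=1/2$.

On this event, let $\tau'$ be the first of the times $t_j$ that is at least $\tau$. Its index belongs to $\mathcal J$, and $\tau'-\tau\le h$. Given $v$ and the path up to $\tau$, the increment $M(\tau')-M(\tau)$ is normal with mean $(\tau'-\tau)Bv$ and covariance $(\tau'-\tau)I$. Its distributions under two tails $v,v'$ have divergence at most $h|B(v-v')|^2/2\le9h$. By (12), the output at time $\tau'$ is ambiguous with conditional probability at least $2/3$. A union bound now gives (13).

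In the model (8), the channels are independent. By (13), at least one of those indexed by $\mathcal J$ has an ambiguous output with probability at least $1-e^{-1/2}$.

*The vector $w$.* If the eigenvalues of $B$ lie in $[1/2,2]$, decode the heads for $j\in\mathcal J$. Compute the posterior probabilities of the digits $a_{j,l}$ as though the decoded heads were correct. Take the first pair $(j,a)$, in some fixed order, whose posterior probability is in $[0.4,0.6]$, and define $w$ by

$$w\cdot X=Y_j+(a-\sigma_j\hat g_j)\cdot U. \tag{14}$$

If the eigenvalue condition fails or there is no such pair, let $w\cdot X$ be the first coordinate of $U$. Then either $s=1$ or $s=1+|a+\sigma_j(z_j-\hat g_j)|^2$. In both cases $1\le s\le11$.

Now remove the conditioning on the $U_i$. Let $\mathcal G_0$ be generated by the training sample and the true heads. Consider the event in $\mathcal G_0$ that the eigenvalue condition holds, all heads indexed by $\mathcal J$ are decoded correctly, and a pair $(j,a)$ is found. For large $p$, its probability is at least

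$$(1-2e^{-p/2})(1-e^{-1/2})-pe^{-K}\ge0.3.$$

Let $\mathcal G$ be generated by $\mathcal G_0$ and the test sample. The likelihood factors over the regressions, so the posterior of $v_j$ is updated only by the $k$ test pairs $(U,Y_j)$. Their joint distributions under two tails have divergence

$$k\rho_j^2|v-v'|^2/2\le h|v-v'|^2/2\le9h.$$

By (12), with probability at least $0.3\cdot2/3=1/5$, the event just described occurs and

$$0.3\le P[a_{j,l}=a\mid\mathcal G]\le0.7. \tag{15}$$

In that case $s=2+2\rho_j\,a\cdot v_j+\rho_j^2|v_j|^2$. If $a_{j,l}=a$ then $a\cdot v_j\ge1-\beta$, and otherwise $a\cdot v_j\le1/2+\beta$. Also, $|v_j|^2$ lies in a fixed interval of length $4\beta$. The values of $s$ in the two cases are therefore separated by at least

$$(1-8\beta)\rho_j\ge0.9\sqrt{\eta p/(50n)}>\lambda.$$

Together with (15), this proves (7). ∎

*Proof of Theorem 1:* Let $J\ge8$ be an integer and put $p=\lfloor d/(2J)\rfloor$. Let $\Pi$ place independent copies of the prior of Lemma 1 on $J$ disjoint groups of $2p$ coordinates. The groups are independent under $F$, and any remaining coordinates are independent standard normals. The conditions $n\ge d$ and $k\le n/d$ imply those of the lemma.

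Form $w$ by concatenating the $J$ vectors of the lemma, with zeros in the remaining coordinates, and take $w_0=\sqrt J$. If $s_1,\dots,s_J$ are the corresponding variances and $S$ is their sum, then $L$ is the standard normal distribution function evaluated at $\sqrt{J/S}$. As a function of $S\in[J,11J]$, it is monotone with derivative at least $c/J$ in absolute value. For a suitable $c$, the inequality $|\tilde L-L|\le c\lambda/J$ thus confines $S$ to an interval of length $\lambda$ determined by $\tilde L$.

Condition on the $J$ $\sigma$-fields of the lemma and on the randomization of the estimate. This fixes $\tilde L$ and leaves $s_1,\dots,s_J$ independent. By Chebyshev's inequality, at least $J/10$ of them satisfy (7), except with probability at most $25/J$.

Write $Q(s)=\sup_yP[y\le s\le y+\lambda]$. The Kolmogorov–Rogozin inequality [12] states that, for independent variables,

$$Q(s_1+\dots+s_J)\le C\Big(\sum_i\big(1-Q(s_i)\big)\Big)^{-1/2}.$$

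Applying it conditionally gives $P[|\tilde L-L|\le c\lambda/J]\le C/\sqrt J$. Choose $J$ of order $\delta^{-2}$ so that the right side is at most $\delta$. The assumption $d\ge C/\delta^2$ makes $p$ large enough for Lemma 1, and $\lambda/J\ge c\delta^3\sqrt{d/n}$. ∎

*Proof of the Corollary:* The upper bound follows from (2) and from the bound $1/(2\sqrt k)$ for the frequency of errors in the test sample.

For the lower bound, let $r$ be the minimum in (5), and put $d'=\min\{d,\lfloor n/\max(k,1)\rfloor\}$. If $d'$ is large enough for Theorem 1 with $\delta=1/2$, apply that theorem to the first $d'$ coordinates. This gives $R\ge c\sqrt{d'/n}\ge cr$.

Otherwise $r\le C(n+k)^{-1/2}$. Use the fixed error set $\{x:x_1<1\}$, and let $F$ be standard normal except that the first coordinate has variance either $1$ or $1+(n+k)^{-1/2}$. The two distributions of the $n+k$ observations have divergence at most $1/4$, while the two values of $L$ differ by at least $c(n+k)^{-1/2}$. Pinsker's inequality and the usual two-point bound complete the proof. ∎

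## III. Extensions

Suppose now that a procedure may select its error set $A$ from a class $\mathcal C$ of Borel sets, so that $L=F(A)$. For measurability, assume that every member of $\mathcal C$ is the pointwise limit of a sequence from a fixed countable subclass. Define $R(\mathcal C,n)$ as in (3), with $k=0$ and unrestricted $F$, and put

$$D(\mathcal C,n)=\sup_FE\sup_{A\in\mathcal C}|\hat F(A)-F(A)|.$$

The worst-case mean error of resubstitution lies between $R(\mathcal C,n)$ and $D(\mathcal C,n)$.

Call $\mathcal C$ *thick* if, for any distinct points $x_1,\dots,x_q$, there are disjoint infinite sets $B_1,\dots,B_q$ with the following property: for every $A\in\mathcal C$, some member of $\mathcal C$ contains each $B_i$ with $x_i\in A$ and misses all the others.

Half-spaces are thick, since one can move the thresholds off the points and take small balls for the $B_i$. The same argument covers the rules of [1] that are linear in a feature vector $\Phi(x)$, provided $\Phi$ is continuous. It also covers the error sets for any one state of a linear rule with $M$ states, since ties can be removed by perturbing the thresholds.

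**Theorem 2:** *Let $\mathcal C$ be thick, with VC dimension $2\le V<\infty$. Then*

$$R(\mathcal C,n)\ge\frac1{25}\min\Big\{1,\sqrt{\lfloor V/2\rfloor/n}\Big\}\qquad\text{for all }n\ge1, \tag{16}$$

*and, for fixed $\mathcal C$,*

$$\lim_{n\to\infty}R(\mathcal C,n)/D(\mathcal C,n)=1. \tag{17}$$

Dvoretzky, Kiefer and Wolfowitz [13] showed that the empirical distribution function is asymptotically minimax for estimating all half-lines at once. By (17), the empirical measure is asymptotically minimax, with the same risk as for all of $\mathcal C$, when only one set chosen by a known but least favorable procedure is to be evaluated.

The proof stores information in the position of each observation within its set $B_i$. The tool is Shamir's secret sharing [14], arranged as in protocols for securely adding the inputs of an unknown set of participants [15].

**Lemma 2:** *Fix functions $\chi_1,\dots,\chi_m$ from $\{1,\dots,q\}$ to $\{-1,0,1\}$, and let $T=25n^3$. To any functions $f_1,\dots,f_m$ from $\{-n,\dots,n\}$ to $\{-2n,\dots,2n\}$ one can attach random labels $\ell(x,t)$, for $1\le x\le q$ and $1\le t\le T$, from a fixed finite set, so that the following holds. Let $(x_1,t_1),\dots,(x_n,t_n)$ have distinct tags $t_j$, and put $N_i=\sum_j\chi_i(x_j)$. Then a fixed rule recovers the numbers $f_i(N_i)$ from the triples $(x_j,t_j,\ell(x_j,t_j))$, and the joint distribution of these $n$ labels depends on $f_1,\dots,f_m$ only through those numbers.*

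*Proof:* Work modulo a prime between $T$ and $2T$. Take independent uniform residues $\alpha_{i,u}$, for $1\le i\le m$ and $|u|\le n$. Let $\psi(x)$ be the vector with entries

$$\alpha_{i,u}\big(\chi_i(x)-u/n\big)+f_i(u)/n.$$

The vector $\Psi=\sum_j\psi(x_j)$ has entries $\alpha_{i,u}(N_i-u)+f_i(u)$. Those with $u=N_i$ equal $f_i(N_i)$, and the others are independent and uniform. It is therefore enough to disclose $\Psi$ and nothing more.

Choose vectors $r_1,\dots,r_T$ uniformly subject to $\sum_tr_t=0$. For each $s$, choose a vector polynomial $P_s$ of degree at most $n-1$, with $P_s(0)=r_s$ and with its other coefficients independent and uniform. Set

$$\ell(x,t)=\big(\psi(x)+r_t,\ (P_s(t))_{s\ne t}\big).$$

If $s$ is not among the $n$ tags, the labels contain $n$ values of $P_s$ and so determine $r_s$. Hence they determine $\sum_jr_{t_j}$, and with it $\Psi$.

If $s$ is among the tags, the labels contain only $n-1$ values of $P_s$, at nonzero arguments. These are uniform and independent of $(r_1,\dots,r_T)$. Given all the polynomial values, whose distribution does not involve $\psi$, the vectors $\psi(x_j)+r_{t_j}$ are thus uniform subject to their sum. That sum depends on $\psi$ only through $\Psi$. ∎

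*Proof of Theorem 2:* Fix $q$ points and their sets $B_x$. For each $x$, assign distinct points of $B_x$ to all possible pairs of a tag and a label. We shall draw a probability vector $\pi$ on $\{1,\dots,q\}$ and functions $f_i$ from a prior, and then draw the labels of Lemma 2. An observation from $F$ is generated by choosing $x$ according to $\pi$, choosing $t$ uniformly, and returning the point of $B_x$ assigned to $(t,\ell(x,t))$.

The $n$ tags are independent of everything else and are distinct with probability at least $1-1/(50n)$. When they are distinct, the posterior of $\pi$ and the $f_i$ is the same as if only the $x_j$ and the numbers $f_i(N_i)$ had been observed. The procedure can read these quantities. By thickness, it can then select the $B_x$ in any pattern that $\mathcal C$ cuts from the $q$ points. On all other data it selects a fixed set.

For (16), let $m=\lfloor V/2\rfloor$, and index $2m$ shattered points by $(i,e)$, with $1\le i\le m$ and $e=\pm1$. Let $\chi_i(i,e)=e$, and let $\chi_i$ vanish elsewhere. Put

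$$\gamma=\tfrac14\min\{1,\sqrt{m/n}\},\qquad\kappa=(1+\gamma)/(1-\gamma).$$

Take independent uniform signs $\omega,\tau_1,\dots,\tau_m$ and independent variables $\zeta_1,\dots,\zeta_m$ uniform on $[0,1]$. Set

$$\pi(i,e)=\frac{1+\gamma\tau_ie}{2m},\qquad f_i(u)=\begin{cases}\omega\tau_i,&\text{if }\zeta_i\le\kappa^{-\tau_iu}\\0,&\text{otherwise.}\end{cases}$$

Let $I=\{i:f_i(N_i)\ne0\}$. The procedure selects the points $(i,f_i(N_i))$ for $i\in I$, so that

$$L=|I|(1+\gamma\omega)/(2m).$$

The likelihood of the $x_j$ is proportional to $\prod_i\kappa^{\tau_iN_i/2}$. For $i\in I$, the $i$th factor is multiplied by $\min(1,\kappa^{-\tau_iN_i})$ and becomes $\kappa^{-|N_i|/2}$, which does not depend on $\tau_i$. Reversing $\omega$ and all $\tau_i$ with $i\in I$ therefore changes neither the disclosed numbers nor the posterior weight. So $\omega$ is a uniform sign given the data, and every estimate has conditional mean error at least $\gamma|I|/(2m)$.

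Finally, $\ln\kappa\le2.05\gamma$ and $E|N_i|\le\sqrt{n/m}+\gamma n/m$, whence

$$P[i\in I]\ge1-(\ln\kappa)E|N_i|\ge1/3.$$

The mean error is thus at least $(49/50)\gamma/6$, which proves (16).

For (17), let $G_F$ be the $F$-Brownian bridge indexed by $\mathcal C$, let $\|\cdot\|$ denote the supremum norm over $\mathcal C$, and put $\Gamma=\sup_FE\|G_F\|$. For a VC class, $\sqrt n(\hat F-F)$ converges in distribution to $G_F$, in the bounded Lipschitz metric, uniformly in $F$ [16, Theorem 2.8.3]. The second moments of $\sqrt n\|\hat F-F\|$ are uniformly bounded, by (2) and the Efron–Stein inequality. Hence

$$\sqrt n\,D(\mathcal C,n)\to\Gamma,\qquad0<\Gamma<\infty.$$

Finitely supported $F$ suffice in the definition of $\Gamma$. Indeed, one can approximate $E\|G_F\|$ using finitely many sets and then collapse each cell of the partition they generate to a point.

Fix a distribution $F_0$ on $q\ge2$ points, with vector of positive masses $\pi^0$. Draw $\pi$ uniformly from the probability vectors such that $n\pi$ has integer entries and $\max_i|\pi_i-\pi_i^0|\le n^{-1/4}$. Let $\omega$ be an independent uniform sign, let $\chi_i$ be the indicator of point $i$, and put $f_i(u)=\omega(u-n\pi_i)$.

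With $\hat\pi_i=N_i/n$, the data disclose $y=\omega(\hat\pi-\pi)$. The procedure selects the pattern $A$ that maximizes $|y(A)|$, where $y(A)=\sum_{i\in A}y_i$. Given the data, $(\omega,\pi)$ is either $(1,\hat\pi-y)$ or $(-1,\hat\pi+y)$. The two values of $L$ differ by $2|y(A)|$.

With probability tending to one, $\max_i|y_i|\le n^{-2/5}$ and both candidates lie in the support of the prior. Since $\sum_iy_i=0$, the logarithm of their posterior odds is then

$$n\sum_i\hat\pi_i\ln\frac{\hat\pi_i-y_i}{\hat\pi_i+y_i}=O\big(n\max_i|y_i|^3\big)=O(n^{-1/5}).$$

On this event every estimate has conditional mean error at least $(1-o(1))|y(A)|$. By the multinomial central limit theorem, $\sqrt n|y(A)|$ converges in distribution to $\|G_{F_0}\|$. Fatou's lemma gives

$$\liminf_{n\to\infty}\sqrt n\,R(\mathcal C,n)\ge E\|G_{F_0}\|.$$

Taking the supremum over $F_0$ and using $R\le D$ proves (17). ∎

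For half-spaces, the procedure in (16) can be run in time polynomial in $n$ and $d$. The shattered points may be vertices of a simplex, the tags and labels occupy polynomially many low-order digits of one coordinate, and decoding requires only interpolation and addition.

The prior in Theorem 2 depends on $n$, and for general classes this cannot be avoided. The reason is the familiar entropy argument for removing correlations by conditioning (see, for example, [17]). Let $\mathcal C$ consist of the unions of $V$ fixed cells, and fix any prior and procedure. Let $\mu_n$ be the posterior mean of the vector $\pi$ of cell probabilities, and let $e_n=E\,\mathrm{KL}(\pi\|\mu_n)$, where KL is the Kullback–Leibler divergence. Comparison with Laplace's add-one estimate gives $e_n\le V/n$. If $A$ is the set selected from $n$ observations, the posterior variance $\nu_n$ of $L$ is the conditional covariance of $1_A(X_{n+1})$ and $\mu_{n+1}(A)$. The Cauchy–Schwarz and Pinsker inequalities give

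$$8E\nu_n^2\le E\,\mathrm{KL}(\mu_{n+1}\|\mu_n)=e_n-e_{n+1}.$$

The average of $E\nu_n$ over $N\le n<2N$ is consequently at most $\sqrt V/N$. Theorem 1 thus expresses a property of half-spaces that does not follow from their VC dimension.

Last, suppose that the states are random, as in the final part of [1], with two equally likely states and $n\ge4d$ labeled observations. Let state 2 have the standard normal distribution, and apply the procedure of Theorem 1 to the observations in state 1. The error in state 2 is then a known function of the selected rule. Except with probability $e^{-n/8}$, the number of observations in state 1 lies between $d$ and $n$. Conditioning on the states shows that (4), with $k=0$, also holds for the overall probability of error, with $c$ halved and with $\delta+e^{-n/8}$ on the right.
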